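\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bS}{\mathbf{S}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bzero}{\mathbf{0}}\newcommand{\bone}{\mathbf{1}}
\newcommand{\bmu}{\bm{\mu}}\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bSigma}{\bm{\Sigma}}\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\E}{\mathbb{E}}\newcommand{\R}{\mathbb{R}}\newcommand{\Prob}{\mathbb{P}}
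\newcommand{\toP}{\xrightarrow{\Prob}}\newcommand{\OP}{O_{\Prob}}
\DeclareMathOperator{\tr}{Tr}\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumptions}{Assumptions}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Universality for Linear Models\\ via a Gaussian Tilt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Gaussian universality theorems of Ghane, Akhtiamov and Hassibi for regularized least squares and for its interpolating limit. These theorems say that, in the proportional regime, the optimal value and the statistics of the solution depend on the data only through the mean and covariance of each class. We add a small Gaussian linear term to the objective. After this tilt, the Fenchel conjugate of any strongly convex objective is asymptotically quadratic in the direction of a fresh data point, and the cost of inserting that point is a one-dimensional maximum. The regularizer is never expanded, so the original third-derivative hypothesis can be dropped. The original statements leave some conventions implicit. We spell these out and show by examples that the statements are false without them.
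\end{abstract}

\section{Introduction}

Precise predictions for high-dimensional learning are usually derived for Gaussian data and then applied to data that are far from Gaussian. Fine-tuning is a typical case. For an overparametrized linear model with data matrix $\bA\in\R^{n\times d}$ and labels $\by$, stochastic gradient descent (SGD) started at pretrained weights $\bw_0$ selects the solution of
\begin{equation}\label{eq:sgd}
\min_{\bw}\|\bw-\bw_0\|^2\quad\text{subject to}\quad \bA\bw=\by,
\end{equation}
and mirror descent does the same with another convex objective \cite{GLSS,AH}. Ghane, Akhtiamov and Hassibi \cite[Theorems 1 and 2]{GAH} showed that in such problems, and in their penalized versions, each class of data may be replaced by a Gaussian with the same mean and covariance. Their hypotheses on the data involve only linear and quadratic forms. Their proof, however, is long, and much of it goes into controlling the third-order Taylor remainder of the regularizer. Is this control needed?

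In this work we show that it is not. The cost of inserting a data point $\bb$ is determined by the restriction of the Fenchel conjugate $h$ of the objective to a line in direction $\bb$. Strong convexity bounds the Hessian of $h$. We move the base point of the line to a small Gaussian vector, which changes the normalized optimal value negligibly. The non-quadratic part of $h$ then has $L^2$ norm at most $\sqrt d$, while the near-orthogonality of two independent centered data points damps its effect by a factor $d^{-3/4+o(1)}$. Only the quadratic part survives, and its expected contribution depends on two moments of $\bb$.

\subsection{Related Works}

Replacing independent variables one at a time goes back to Lindeberg \cite{Lin}; see also \cite{Cha}. Panahi and Hassibi \cite{PH} used it for least squares with separable regularizers, and passed from values to solutions by perturbing the objective. The paper \cite{GAH} extends this scheme to dependent coordinates, mixtures and interpolation. We keep the row-by-row replacement, the perturbation and the limit $\lambda\to\infty$ from these papers. Our formula \eqref{eq:cavity} for the cost of one row has the same shape as the one in \cite{GAH}, which is familiar from leave-one-out analyses such as \cite{EK}. What changes is its derivation. Other universality theorems assume independent entries \cite{HS} or a central limit theorem for projections of the data \cite{MS,Dan}.

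Two recent papers are close in method. Koehler and Sohn \cite{KS} prove universality for least squares over convex domains by a Lindeberg argument, controlling the Taylor expansion with a self-concordant barrier that is removed afterwards. Zhang, Louart, Tiomoko and Liao \cite{ZLTL} already add a Gaussian linear term to the objective in order to avoid differentiating a nonsmooth penalty. They combine it with a Stein kernel and a Hamilton--Jacobi interpolation. They assume a Poincar\'e inequality for the data and a loss of bounded slope, so their results do not cover the present setting.

Our key estimate, Lemma~\ref{lem:key}, uses the Hermite expansion of a Gaussian likelihood ratio and its second moment over two independent copies. This computation is standard in high-dimensional testing; see \cite{KWB}. We have not seen it applied to the conjugate of a training objective.

\subsection{Outline of the Paper}

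Section~\ref{sec:form} sets up the problem and lists what is simplified. Section~\ref{sec:main} states the theorems and compares them with the printed statements of \cite{GAH}. Section~\ref{sec:app} returns to fine-tuning, and Section~\ref{sec:con} concludes. The theorems are proved in Appendix~\ref{app:main}, the remarks in Appendix~\ref{app:rem}, and three lemmata in Appendix~\ref{app:lem}.

\section{Problem Formulation}\label{sec:form}

\subsection{Notations and definitions}

Throughout, $d/n\to\kappa>1$ and $\|\cdot\|$ is the Euclidean norm. Functions and distributions may depend on $n$, but constants do not. The constant $C$ may change from line to line and may depend on $\lambda$. We write $\toP$ for convergence in probability, $\OP(1)$ for asymptotic boundedness in probability, and w.h.p.\ for ``with probability tending to one''. As in \cite{GAH}, $M$-strong convexity of $f$ means convexity of $f-M\|\cdot\|^2$.

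We use two classical variance bounds \cite[Chapter 3]{BLM}. The \emph{Gaussian Poincar\'e inequality} states that $\Var\varphi(\bxi)\le\epsilon^2\E\|\nabla\varphi(\bxi)\|^2$ for $\bxi\sim\mathcal N(\bzero,\epsilon^2\bI)$ and locally Lipschitz $\varphi$. The \emph{Efron--Stein inequality} states that $\Var Z\le\sum_j\E(Z-Z_j)^2$ when $Z$ is a square-integrable function of independent variables and $Z_j$ is any function of all of them but the $j$th.

\subsection{The Setting}

For a matrix $\bB\in\R^{n\times d}$, labels $\by\in\R^n$ and a regularizer $f:\R^d\to\R$, let
\[
\Phi_\lambda(\bB):=\frac1n\min_{\bw}\Bigl\{\frac\lambda2\|\bB\bw-\by\|^2+f(\bw)\Bigr\},\qquad
\Phi_\infty(\bB):=\sup_{\lambda>0}\Phi_\lambda(\bB)=\frac1n\min_{\bB\bw=\by}f(\bw).
\]
The minimizers are denoted by $\bw_\lambda(\bB)$ and $\bw_\infty(\bB)$. Infeasible constraints will have vanishing probability; on that event $\Phi_\infty=+\infty$, and bounded statistics of the value or the solution are set to zero. If $f$ is not differentiable, $\nabla f(\bw_\lambda)$ denotes the subgradient $\lambda\bB^T(\by-\bB\bw_\lambda)$ given by optimality.

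\begin{definition}\label{def:block}
A random matrix $\bA$ is block-regular if its rows are independent and fall into a fixed number $k$ of blocks of sizes $n_i=\Theta(n)$, the rows of block $i$ have a common law with mean $\bmu_i$ and covariance $\bSigma_i$, and each row $\ba$ of block $i$ satisfies
\[
\|\bmu_i\|\le K,\qquad
\E\bigl((\ba-\bmu_i)^T\bv\bigr)^4\le\frac{K\|\bv\|^4}{d^2}\ \text{ for all }\bv,\qquad
\sup_{\|\bC\|_{op}\le1}\Var(\ba^T\bC\ba)\to0 .
\]
Its matching Gaussian matrix $\bG$ has independent rows, with law $\mathcal N(\bmu_i,\bSigma_i)$ in block $i$.
\end{definition}

Since $\|\bSigma_i\|_{op}\le\sqrt K/d$, the matrix $\bG$ is block-regular too. We measure weights in the norm
\[
\|\bw\|_\mu^2:=\frac1n\|\bw\|^2+\sum_{i=1}^k(\bmu_i^T\bw)^2 .
\]
It controls predictions: $\E(\bb^T\bw)^4\le C\|\bw\|_\mu^4$ for any fixed $\bw$ and any row $\bb$ of $\bA$ or $\bG$.

\begin{definition}\label{def:test}
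A test function $\psi:\R^d\to\R$ is admissible if, for some constant $K$, we have $|\psi|\le K(1+\|\cdot\|_\mu^2)$ and $K\|\cdot\|_\mu^2-\psi$ is convex.
\end{definition}

In particular, $\psi_0/n$ is admissible whenever $\nabla^2\psi_0\preceq q\bI$ and $|\psi_0(\bw)|\le K(n+\|\bw\|^2)$.

\subsection{Our Contributions}

\textbf{One estimate in place of the Taylor analysis.} The proof in \cite{GAH} builds a quadratic surrogate for each leave-one-out problem, solves it by matrix inversion, confines the true minimizer to an $\ell_3$ ball, and bounds the moments of its radius. Nonsmooth regularizers then need an approximation argument. Lemma~\ref{lem:key} and the scalar identity \eqref{eq:dual} replace all of these steps.

\textbf{No matrix concentration for explicit regularization.} Nonzero means are handled in \cite{GAH} through an operator norm bound that uses the matrix Bernstein inequality twice. We only compare each mean with its sample average (Lemma~\ref{lem:norm}).

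\textbf{Fewer hypotheses.} We need neither the third-derivative conditions on $f$ and $\psi$ nor the condition on $\Var\|\by\|^2$. Four moments suffice where \cite{GAH} assumes six.

\section{Main Result}\label{sec:main}

We place $\bA$, $\bG$ and $\by$ independently on one probability space and use the same $\by$ for both designs.

\begin{assumptions}\label{ass}\leavevmode
\begin{enumerate}[label=(\arabic*),nosep]
\item $\bA$ is block-regular and $\bG$ matches it.
\item $f$ is $M$-strongly convex, with $f(\bzero)\le Kn$ and $\inf f\ge-Kn$.
\item $\E y_j^4\le K$ for all $j$.
\item $s_{\min}(\bA\bA^T)\ge c_0$ w.h.p., for a constant $c_0>0$.
\item $\sup_{\lambda>0}\|\nabla f(\bw_\lambda(\bB))\|=\OP(\sqrt n)$ for $\bB\in\{\bA,\bG\}$.
\end{enumerate}
\end{assumptions}

We begin with explicit regularization.

\begin{theorem}\label{thm:explicit}
Suppose that parts (1)--(3) of Assumptions~\ref{ass} hold, and fix $\lambda>0$.
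\begin{enumerate}
\item (Training error) $\E|\Phi_\lambda(\bA)-\Phi_\lambda(\bG)|\to0$. Hence, for Lipschitz $g:\R\to\R$, $c\in\R$ and $t_2>t_1>0$:
\begin{itemize}[nosep]
\item $\Prob(|g(\Phi_\lambda(\bG))-c|>t_1)\to0$ implies $\Prob(|g(\Phi_\lambda(\bA))-c|>t_2)\to0$;
\item $\E g(\Phi_\lambda(\bA))-\E g(\Phi_\lambda(\bG))\to0$.
\end{itemize}
\item (Solution) $\psi(\bw_\lambda(\bA))-\psi(\bw_\lambda(\bG))\toP0$ for every admissible $\psi$. Moreover:
\begin{itemize}[nosep]
\item if for each small $s\ge0$ the optimal value for $\bG$ with regularizer $f+sn\psi$ converges in probability to a constant, then $\psi(\bw_\lambda(\bA))$ and $\psi(\bw_\lambda(\bG))$ converge in probability to a common constant $c_1$;
\item if $\psi$ is bounded, then $\E\psi(\bw_\lambda(\bA))-\E\psi(\bw_\lambda(\bG))\to0$.
\end{itemize}
\end{enumerate}
\end{theorem}

The last two assumptions allow us to pass to implicit regularization.

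\begin{theorem}\label{thm:implicit}
Under Assumptions~\ref{ass}, $\Phi_\infty(\bA)-\Phi_\infty(\bG)\toP0$. The two consequences in part 1 of Theorem~\ref{thm:explicit} hold for $\lambda=\infty$, the second for bounded $g$. All of part 2 holds for $\lambda=\infty$.
\end{theorem}

\begin{remark}\label{rem:printed}
Theorems 1 and 2 of \cite{GAH} are printed without the following conventions. Appendix~\ref{app:rem} shows that omitting any one of them makes the statements false. In all other respects, the hypotheses above are implied by those of \cite{GAH} and the conclusions imply theirs.
\begin{enumerate}[label=(\alph*),nosep]
\item $f$ is bounded below by $-Kn$. The bound on the minimizer in \cite{GAH} uses such a condition tacitly.
\item A test function with $\nabla^2\psi_0\preceq q\bI$ is divided by $n$ and has quadratic growth. The factor $1/n$ is present in the perturbed objective of \cite{GAH}.
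\item The existence of the limit $c_1$ is deduced from convergence of the perturbed values, not only the unperturbed one. This is where the argument of \cite{GAH} starts. Our comparison of $\bA$ with $\bG$ needs no convergence hypothesis.
\item The gradient bound (5) applies to both designs, as it does in the proof in \cite{GAH}.
\item For $\lambda=\infty$, expectations are compared for bounded $g$.
\end{enumerate}
\end{remark}

\begin{remark}\label{rem:grad}
If $f(\bw)\le K(n+\|\bw\|^2)$, then (5) follows from (1)--(4). This covers the elastic net, and also \eqref{eq:sgd} when $\|\bw_0\|^2=O(n)$.
\end{remark}

\section{Applications: Transfer Learning}\label{sec:app}

Consider \eqref{eq:sgd} with a design satisfying (1) and (4). In regression, let $\by$ be $\bA\bw_*$ plus independent noise with bounded fourth moments, and let $\|\bw_0-\bw_*\|^2=O(n)$. In the variable $\bv=\bw-\bw_*$ the labels are the noise, and the excess risk $\bv^T(\bSigma_i+\bmu_i\bmu_i^T)\bv$ is admissible. It is therefore universal by Theorem~\ref{thm:implicit} and Remark~\ref{rem:grad}. In classification, let the labels be $\pm1$ according to the block, and let $\|\bw_0\|^2=O(n)$. The mean $\bmu_i^T\bw$ and variance $\bw^T\bSigma_i\bw$ of the score in each class are admissible, so they are universal as well.

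\section{Conclusion and future work}\label{sec:con}

A small Gaussian tilt supplies all the smoothness that the Lindeberg method needs for strongly convex least squares. The tilt decays only logarithmically, so the proof does not give useful rates. It would be interesting to obtain polynomial rates for arbitrary strongly convex regularizers from quantitative bounds on linear and quadratic forms alone.

\begin{thebibliography}{99}\small
\bibitem{AH} N. Azizan and B. Hassibi. Stochastic gradient/mirror descent: minimax optimality and implicit regularization. \emph{ICLR}, 2019.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Cha} S. Chatterjee. A generalization of the Lindeberg principle. \emph{Ann. Probab.} 34, 2006.
\bibitem{Dan} Y. Dandi, L. Stephan, F. Krzakala, B. Loureiro and L. Zdeborov\'a. Universality laws for Gaussian mixtures in generalized linear models. arXiv:2302.08933, 2023.
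\bibitem{EK} N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. \emph{Probab. Theory Related Fields} 170, 2018.
\bibitem{GAH} R. Ghane, D. Akhtiamov and B. Hassibi. Universality in transfer learning for linear models. arXiv:2410.02164, 2024.
\bibitem{GLSS} S. Gunasekar, J. Lee, D. Soudry and N. Srebro. Characterizing implicit bias in terms of optimization geometry. \emph{ICML}, 2018.
\bibitem{HS} Q. Han and Y. Shen. Universality of regularized regression estimators in high dimensions. \emph{Ann. Statist.} 51, 2023.
\bibitem{KS} F. Koehler and Y. Sohn. Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372, 2026.
\bibitem{KWB} D. Kunisky, A. S. Wein and A. S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.
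\bibitem{Lin} J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Math. Z.} 15, 1922.
\bibitem{MS} A. Montanari and B. Saeed. Universality of empirical risk minimization. arXiv:2202.08832, 2022.
\bibitem{PH} A. Panahi and B. Hassibi. A universal analysis of large-scale regularized least squares solutions. \emph{NeurIPS}, 2017.
\bibitem{ZLTL} T. Zhang, C. Louart, M. Tiomoko and Z. Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754, 2026.
\end{thebibliography}

\appendix

\section{Proof of Theorems \ref{thm:explicit} and \ref{thm:implicit}}\label{app:main}

Dividing $f$ and $\lambda$ by $2M$, we may assume that $f-\frac12\|\cdot\|^2$ is convex. A \emph{hybrid} is a matrix obtained from $\bA$ by replacing a fixed set of rows with those of $\bG$, and possibly deleting one row together with its label. For a hybrid $\bB$ put
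\[
F_{\bB}(\bw):=\frac\lambda2\|\bB\bw-\by\|^2+f(\bw),\qquad
h_{\bB}(\bx):=\max_{\bw}\{\bx^T\bw-F_{\bB}(\bw)\}.
\]
The function $h_{\bB}$ is convex. By strong convexity of $F_{\bB}$, its gradient is the maximizer and is $1$-Lipschitz. In particular $n\Phi_\lambda(\bB)=-h_{\bB}(\bzero)$ and $\bw_\lambda(\bB)=\nabla h_{\bB}(\bzero)$. The tilt is an independent vector
\[
\bxi\sim\mathcal N(\bzero,\epsilon^2\bI_d),\qquad \epsilon:=(\log d)^{-1/4}.
\]
The following two lemmata are proved in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem:key}
Let $h:\R^d\to\R$ be convex with $1$-Lipschitz gradient, and let $\bH:=\E\nabla^2h(\bxi)$, so that $\bzero\preceq\bH\preceq\bI$. Let $\bz$ be independent of $\bxi$, with $\E(\bz^T\bv)^4\le K\|\bv\|^4/d^2$ for all $\bv$. Then, uniformly over such $h$ and $\bz$,
\[
h(\bxi+\bz)-h(\bxi)-\bz^T\nabla h(\bzero)-\tfrac12\bz^T\bH\bz\toP0 .
\]
\end{lemma}

\begin{lemma}\label{lem:norm}
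For each hybrid $\bB$ there is $\Gamma=\Gamma(\bB)$ with $\E\Gamma^2\le C$ such that $n\|\bv\|_\mu^2\le\Gamma(\|\bv\|^2+\lambda\|\bB\bv\|^2)$ for all $\bv$.
\end{lemma}

Since $F_{\bB}(\bw)-\frac12(\|\bw\|^2+\lambda\|\bB\bw\|^2)$ is convex, Lemma~\ref{lem:norm} shows that the minimizer $\bu=\nabla h_{\bB}(\bzero)$ satisfies
\begin{equation}\label{eq:growth}
F_{\bB}(\bw)-F_{\bB}(\bu)\ge\frac n{2\Gamma}\|\bw-\bu\|_\mu^2\quad\text{for all }\bw .
\end{equation}
For $\bw=\bzero$ the left side is at most $\frac\lambda2\|\by\|^2+2Kn$. For $\bw=\nabla h_{\bB}(\bx)$ it is at most $\bx^T(\bw-\bu)\le\|\bx\|^2$. Hence
\begin{equation}\label{eq:apriori}
\|\bu\|_\mu^2\le C\Gamma\bigl(1+\|\by\|^2/n\bigr),\qquad
\|\nabla h_{\bB}(\bx)-\bu\|_\mu^2\le2\Gamma\|\bx\|^2/n .
\end{equation}

\subsection{Proof of part 1 of Theorem \ref{thm:explicit}}

\textbf{The cost of one row.} Take a hybrid with $n$ rows and conjugate $h^+$. Write its $j$th row as $\bb=\bmu+\bz$, with mean $\bmu$ and covariance $\bSigma$. Let $h$, $\bu$ and $\Gamma$ belong to the hybrid with this row deleted; they are independent of $(\bb,\bxi)$. Insert $\frac\lambda2s^2=\max_t\{ts-t^2/2\lambda\}$ with $s=y_j-\bb^T\bw$ into the objective. The result is strongly convex in $\bw$ and strongly concave in $t$, so we may exchange minimum and maximum to get
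\begin{equation}\label{eq:dual}
\Delta(\bx):=h(\bx)-h^+(\bx)=\max_{t\in\R}\Bigl\{ty_j-\frac{t^2}{2\lambda}-h(\bx+t\bb)+h(\bx)\Bigr\}.
\end{equation}
Let $\rho(\bx):=y_j-\bb^T\nabla h(\bx)$. The expression in braces vanishes at $t=0$ and, by convexity of $h$, is at most $t\rho(\bx)-t^2/2\lambda$. So the maximizer satisfies $|t|\le2\lambda|\rho(\bx)|$, and
\begin{equation}\label{eq:moments}
0\le\Delta(\bx)\le\tfrac\lambda2\rho(\bx)^2,\qquad \E\rho(\bzero)^4+\E\rho(\bxi)^4\le C .
\end{equation}
The moment bound follows from $\E(\bb^T\bv)^4\le C\|\bv\|_\mu^4$ and \eqref{eq:apriori}, because $\Gamma$ is independent of $(\by,\bxi)$ and $\E\|\by\|^4+\E\|\bxi\|^4\le Cn^2$.

\medskip\noindent\textbf{Evaluating the cost at the tilt.} Let $\bH:=\E_{\bxi}\nabla^2h(\bxi)$ and $\chi:=\tr(\bSigma\bH)\in[0,C]$. Split the error $D(t):=h(\bxi+t\bb)-h(\bxi)-t\bb^T\bu-\chi t^2/2$ as
\begin{align*}
D(t)={}&\bigl[h(\bxi+t\bz+t\bmu)-h(\bxi+t\bz)-t\bmu^T\bu\bigr]\\
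&+\bigl[h(\bxi+t\bz)-h(\bxi)-t\bz^T\bu-\tfrac{t^2}2\bz^T\bH\bz\bigr]
+\tfrac{t^2}2\bigl[\bz^T\bH\bz-\chi\bigr].
\end{align*}
For fixed $t$, each bracket tends to zero in probability. The first is $\OP(\epsilon)$, since \eqref{eq:apriori} gives $|\bmu^T(\nabla h(\bx)-\bu)|\le\sqrt{2\Gamma/n}\,\|\bx\|$, and $\|\bx\|=\OP(\epsilon\sqrt d)$ on the segment concerned. For the second, apply Lemma~\ref{lem:key} to $t\bz$, conditionally on $h$. For the third, $\bz^T\bH\bz=\bb^T\bH\bb-2\bmu^T\bH\bz-\bmu^T\bH\bmu$ has conditional mean $\chi$ and, by Definition~\ref{def:block}, conditional variance $o(1)$.

We also have $|D'(t)|\le|\rho(\bxi)-\rho(\bzero)|+|t|(\|\bb\|^2+\chi)$, which is $\OP(1)$ on bounded intervals. A finite grid therefore gives $\sup_{|t|\le T}|D(t)|\toP0$ for each $T$. Now \eqref{eq:dual} reads
\[
\Delta(\bxi)=\max_t\bigl\{t\rho(\bzero)-\tfrac12(\lambda^{-1}+\chi)t^2-D(t)\bigr\},
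\]
and the maximizers with and without $D$ are both $\OP(1)$. Thus the two maxima differ by a quantity tending to zero in probability. By \eqref{eq:moments} both are bounded in $L^2$, so
\begin{equation}\label{eq:cavity}
\E\Bigl|\Delta(\bxi)-\frac{(y_j-\bb^T\bu)^2}{2(\lambda^{-1}+\chi)}\Bigr|\to0 .
\end{equation}
This holds along any sequence of hybrids and indices $j$, hence uniformly over them.

\medskip\noindent\textbf{Replacing the rows.} Given $\by$ and the other rows, the mean of the fraction in \eqref{eq:cavity} depends on the law of $\bb$ only through $\bmu$ and $\bSigma$. Replacing the rows of $\bA$ by those of $\bG$ one at a time, we obtain
\[
\E\bigl|\E[h_{\bA}(\bxi)-h_{\bG}(\bxi)\mid\by]\bigr|=o(n).
\]
Since $0\le\E_{\bxi}h_{\bB}(\bxi)-h_{\bB}(\bzero)\le\epsilon^2d/2=o(n)$, the same holds with $\bzero$ in place of $\bxi$. Finally, the Efron--Stein inequality and \eqref{eq:moments} at $\bx=\bzero$ give $\E\Var(h_{\bB}(\bzero)\mid\by)\le Cn$ for $\bB\in\{\bA,\bG\}$. Hence $\E|h_{\bA}(\bzero)-h_{\bG}(\bzero)|=o(n)$, as claimed. Both consequences follow from the Lipschitz property of $g$. \qed

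\subsection{Proof of part 2 of Theorem \ref{thm:explicit}}\label{app:sol}

An admissible $\psi$ is the difference of the convex functions $\psi_1:=K(1+\|\cdot\|_\mu^2)$ and $\psi_2:=\psi_1-\psi$, both lying between $0$ and $2\psi_1$. A convex function with values in $[0,CR^2]$ on a ball of radius $2R$ is $CR$-Lipschitz on the concentric ball of radius $R$. So each $\varphi\in\{\psi_1,\psi_2,\psi\}$ satisfies
\begin{equation}\label{eq:lip}
|\varphi(\bw)-\varphi(\bu)|\le C\bigl(1+\|\bu\|_\mu+\|\bw-\bu\|_\mu\bigr)\|\bw-\bu\|_\mu\quad\text{for all }\bw,\bu .
\end{equation}
Let $\bu=\bw_\lambda(\bB)$ and $\Phi^s(\bB):=\inf_{\bw}\{F_{\bB}(\bw)/n+s\varphi(\bw)\}$. With $\delta=\|\bw-\bu\|_\mu$, \eqref{eq:growth} and \eqref{eq:lip} give
\[
\frac{F_{\bB}(\bw)}n+s\varphi(\bw)\ge\Phi^0(\bB)+s\varphi(\bu)+\frac{\delta^2}{2\Gamma}-Cs(1+\|\bu\|_\mu+\delta)\delta .
\]
Minimize over $\delta$, and note that $\Phi^s(\bB)\le\Phi^0(\bB)+s\varphi(\bu)$. For $0<s\le1/(4C\Gamma)$ this yields
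\begin{equation}\label{eq:quot}
0\le\varphi(\bu)-\frac{\Phi^s(\bB)-\Phi^0(\bB)}s\le C^2s\,\Gamma(1+\|\bu\|_\mu)^2 .
\end{equation}
Here $\Gamma$ and $\|\bu\|_\mu$ are $\OP(1)$ and do not depend on $s$. For $\varphi=\psi_1,\psi_2$, the regularizer $f+sn\varphi$ satisfies assumption (2), so part 1 gives $\Phi^s(\bA)-\Phi^s(\bG)\toP0$. Letting $n\to\infty$ and then $s\to0$ in \eqref{eq:quot} proves the comparison for $\psi_1$ and $\psi_2$, hence for $\psi$. The statement on expectations follows by bounded convergence.

Now take $\varphi=\psi$ and suppose that $\Phi^s(\bG)\toP\gamma_s$ for small $s\ge0$. By \eqref{eq:quot}, the numbers $(\gamma_s-\gamma_0)/s$ are Cauchy as $s\downarrow0$, and $\psi(\bw_\lambda(\bG))$ converges in probability to their limit $c_1$. The comparison transfers this to $\bA$. \qed

\subsection{Proof of Theorem \ref{thm:implicit}}

Let $\bB\in\{\bA,\bG\}$. Assumption (4) is used for both designs in \cite{GAH}; Lemma~\ref{lem:smin} checks that it does pass from $\bA$ to $\bG$. Thus
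\[
V:=\frac{\sup_\lambda\|\nabla f(\bw_\lambda)\|^2}{n\,s_{\min}(\bB\bB^T)}=\OP(1).
\]
From $\nabla f(\bw_\lambda)=\lambda\bB^T(\by-\bB\bw_\lambda)$ we get $\|\bB\bw_\lambda-\by\|^2\le nV/\lambda^2$. Using $\bw_\lambda$ as a candidate at $2\lambda$ gives $\Phi_{2\lambda}\le\Phi_\lambda+V/(2\lambda)$. Sum this over $\lambda,2\lambda,4\lambda,\dots$ and apply \eqref{eq:growth} with $\bw=\bw_\infty$. For $\lambda\ge1$ we obtain
\[
0\le\Phi_\infty-\Phi_\lambda\le V/\lambda,\qquad \|\bw_\infty-\bw_\lambda\|_\mu^2\le2\Gamma V/\lambda,
\]
where $\Gamma$ is the variable of Lemma~\ref{lem:norm} for $\lambda=1$, which serves for all $\lambda\ge1$. Taking $\lambda=1$ shows that $\|\bw_\infty\|_\mu=\OP(1)$. By \eqref{eq:lip}, then, $\sup_{\lambda\ge1}\sqrt\lambda\,|\psi(\bw_\infty)-\psi(\bw_\lambda)|=\OP(1)$.

Applying Theorem~\ref{thm:explicit} and letting $\lambda\to\infty$ gives both comparisons in probability, and with them the statements on probabilities and bounded expectations. Finally, \eqref{eq:growth} holds for $\lambda=\infty$ with $F_{\bB}=f$ on the feasible set, since there $\bB(\bw-\bw_\infty)=\bzero$. So \eqref{eq:quot} and the argument for $c_1$ apply unchanged. \qed

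\section{Proof of Remarks}\label{app:rem}

Nothing in this section is used in the proof of the theorems.

\subsection{Proof of Remark \ref{rem:printed}}

Each example satisfies the printed hypotheses of the relevant theorem of \cite{GAH}. As in the proof given there, the gradient bound is understood to hold w.h.p.

For (a)--(c), let $\by=\bzero$, let the rows of $\bA$ be $\pm\be_1/\sqrt d$ with fair signs, and let $f(\bw)=\frac12\|\bw\|^2-\beta w_1$. With $U_{\bB}:=(1+\lambda\|\bB\be_1\|^2)^{-1}$ we have
\[
\bw_\lambda(\bB)=\beta U_{\bB}\be_1,\qquad \Phi_\lambda(\bB)=-\beta^2U_{\bB}/(2n).
\]
Here $U_{\bA}$ is deterministic, while $\sqrt n(U_{\bG}-U_{\bA})$ has a nondegenerate normal limit.

(a) For $\beta=n^{3/4}$, the difference $\Phi_\lambda(\bG)-\Phi_\lambda(\bA)$ has a nondegenerate normal limit. So the comparison of expectations fails for $g=\cos$ or $g=\sin$.

(b) For $\beta=\sqrt n$, assumptions (1)--(3) hold and $\Phi_\lambda(\bG)$ converges. The first coordinate of the solution is deterministic for $\bA$ and has normal fluctuations of order one for $\bG$. Universality thus fails for the test function $w_1$, and for one of $\cos w_1$ and $\sin w_1$. Since $w_1=\psi_0/n$ for the linear function $\psi_0=nw_1$, division by $n$ does not suffice without a growth bound.

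(c) For $\beta=\sqrt n$, the admissible statistic $(-1)^n\|\bw_\lambda\|^2/n$ has no limit, although $\Phi_\lambda(\bG)$ has one.

(d) Let $\by=\bone$ and $f(\bw)=\frac12(w_1^2+n^4\sum_{l\ge2}w_l^2)$. Let the rows be $(1+\zeta,\bz)$ with $\bz\sim\mathcal N(\bzero,\bI_{d-1}/d)$, where the independent symmetric variable $\zeta$ equals $\pm d^{-1/2}$ with total probability $n^{-2}$ and is zero otherwise. W.h.p.\ $\bA=(\bone,\bZ)$, and the $n$ singular values of $\bZ$ are bounded above and below. Then $\Phi_\infty(\bA)\le f(\be_1)/n\to0$, and
\[
\nabla f(\bw_\lambda(\bA))=\frac{\bA^T\bS^{-1}\bone}{1+\bone^T\bS^{-1}\bone},\qquad \bS:=\lambda^{-1}\bI+n^{-4}\bZ\bZ^T .
\]
This is $O(1)$ uniformly in $\lambda$, since $\bS$ has bounded condition number. The first column of $\bG$ is $\bone$ plus Gaussian noise of variance $1/(n^2d)$ per entry, so its span is at distance of order $1/n$ from $\by$. W.h.p.\ every interpolant for $\bG$ then has $\sum_{l\ge2}w_l^2\ge1/(Cn^2)$, and $\Phi_\infty(\bG)\ge n/C$.

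(e) Take i.i.d.\ entries $\pm d^{-1/2}$, $f=\|\cdot\|^2$, and fixed labels $\pm1$ with $y_1\ne y_2$. The first two rows coincide with positive probability, so $\E\Phi_\infty(\bA)=\infty$. \qed

\subsection{Proof of Remark \ref{rem:grad}}

By (4) and Lemma~\ref{lem:smin}, the least-norm interpolant $\tilde\bw$ has $\|\tilde\bw\|^2=\OP(n)$ for either design. Hence $\sup_\lambda f(\bw_\lambda)\le f(\tilde\bw)=\OP(n)$. Strong convexity at the points $\bzero,\bw/2,\bw$ gives $f(\bw)\ge M\|\bw\|^2/2-3Kn$, so $\sup_\lambda\|\bw_\lambda\|=\OP(\sqrt n)$. As in the proof of \eqref{eq:lip}, every subgradient of $f$ at $\bw$ has norm at most $C(\sqrt n+\|\bw\|)$. \qed

\section{Lemmata for the proof of Theorems \ref{thm:explicit} and \ref{thm:implicit}}\label{app:lem}

\begin{proof}[Proof of Lemma \ref{lem:key}]
The Hessian of $h$ exists almost everywhere and lies between $\bzero$ and $\bI$. Let $\bp:=\E\nabla h(\bxi)$ and write
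\[
h(\bx)=\text{const}+\bp^T\bx+\tfrac12\bx^T\bH\bx+r(\bx),\qquad\E r(\bxi)=0 .
\]
Then $\nabla r(\bxi)$ and $\nabla^2r(\bxi)$ have mean zero. By Gaussian integration by parts, $r(\bxi)$ is orthogonal to all polynomials in $\bxi$ of degree at most two. Since $\|\nabla^2r\|_{op}\le1$, two applications of the Poincar\'e inequality give $\E r(\bxi)^2\le\epsilon^4d$.

For fixed $\bx$, the increment $h(\bxi+\bx)-h(\bxi)$ is $\|\bx\|$-Lipschitz in $\bxi$, so its variance is at most $\epsilon^2\|\bx\|^2$. Its mean is $\bp^T\bx+\frac12\bx^T\bH\bx+R(\bx)$, where $R(\bx):=\E r(\bxi+\bx)$. We have $\E\|\bz\|^2\le\sqrt K$. Also $\|\bp-\nabla h(\bzero)\|\le\epsilon\sqrt d$, so $\E(\bz^T(\bp-\nabla h(\bzero)))^2\le\sqrt K\epsilon^2$. It remains to show that $R(\bz)\toP0$.

Shifting the Gaussian gives $R(\bx)=\E[r(\bxi)L_{\bx}]$, where the likelihood ratio has the Hermite expansion
\[
L_{\bx}:=\exp\Bigl(\frac{\bx^T\bxi}{\epsilon^2}-\frac{\|\bx\|^2}{2\epsilon^2}\Bigr)
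=\sum_{\alpha}\frac{(\bx/\epsilon)^\alpha}{\alpha!}\mathrm{He}_\alpha(\bxi/\epsilon).
\]
By the orthogonality of $r$, we may replace $L_{\bx}$ by the sum $\ell_{\bx}$ of its terms with $|\alpha|\ge3$. The $\mathrm{He}_\alpha$ are orthogonal with squared norms $\alpha!$, so for $\|\bx\|,\|\bx'\|\le T$,
\[
|\E\,\ell_{\bx}\ell_{\bx'}|=\Bigl|\sum_{m\ge3}\frac{(\bx^T\bx'/\epsilon^2)^m}{m!}\Bigr|\le\epsilon^{-6}e^{T^2/\epsilon^2}|\bx^T\bx'|^3 .
\]
Let $\sigma(\bx)$ be the sign of $R(\bx)$ if $\|\bx\|\le T$, and zero otherwise. Let $\bz'$ be an independent copy of $\bz$. The Cauchy--Schwarz inequality in $\bxi$ yields
\begin{align*}
\bigl(\E[\,|R(\bz)|;\ \|\bz\|\le T\,]\bigr)^2
&=\bigl(\E_{\bxi}\bigl[r(\bxi)\,\E_{\bz}\sigma(\bz)\ell_{\bz}\bigr]\bigr)^2
\le\epsilon^4d\;\E_{\bz,\bz'}\bigl[\sigma(\bz)\sigma(\bz')\,\E_{\bxi}\ell_{\bz}\ell_{\bz'}\bigr]\\
&\le\epsilon^{-2}e^{T^2/\epsilon^2}d\;\E[\,|\bz^T\bz'|^3;\ \|\bz'\|\le T\,]
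\le K^{3/4}T^3\epsilon^{-2}e^{T^2/\epsilon^2}d^{-1/2}.
\end{align*}
For fixed $T$ this tends to zero, because $\epsilon^{-2}=\sqrt{\log d}$. Since $\Prob(\|\bz\|>T)\le\sqrt K/T^2$, the lemma follows. All bounds depend on $h$ and $\bz$ only through $K$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:norm}]
Let $\bar\bb_i$ be the average of the $m_i\ge n_i-1$ rows of $\bB$ in block $i$. Then
\[
(\bmu_i^T\bv)^2\le2\|\bar\bb_i-\bmu_i\|^2\|\bv\|^2+2\|\bB\bv\|^2/m_i,
\]
so we may take $\Gamma:=1+2n\sum_i\bigl(\|\bar\bb_i-\bmu_i\|^2+1/(\lambda m_i)\bigr)$. Each coordinate of $\bar\bb_i-\bmu_i$ averages $m_i$ independent centered variables with fourth moments at most $C/d^2$, so its own fourth moment is at most $3C/(m_id)^2$. Hence $\E\|\bar\bb_i-\bmu_i\|^4\le3C/m_i^2$, and $\E\Gamma^2$ is bounded.
\end{proof}

The last lemma is needed only because assumption (4) is stated for $\bA$ alone. It can be skipped if (4) is read as applying to both designs.

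\begin{lemma}\label{lem:smin}
Under parts (1) and (4) of Assumptions~\ref{ass}, $s_{\min}(\bG\bG^T)$ is w.h.p.\ at least a positive constant.
\end{lemma}

\begin{proof}
For a nonempty set $S$ of blocks, let $\bA_S$ consist of their $n_S$ rows, and let $\bSigma_S:=\sum_{i\in S}\bSigma_i$. We first count large eigenvalues of $\bSigma_S$. Let $\bP$ project onto the span of the means and of the eigenvectors with eigenvalue at least $\delta/d$. Then $\bSigma_S\preceq(C\bP+\delta\bI)/d$ and $\E\|\bA_S(\bI-\bP)\|_F^2\le\delta n$. Take two rows $\ba,\ba'$ from one block in $S$, and let $\bPi$ project onto the span of the other rows of $\bA_S$. By (4), w.h.p.\ $\tr\bPi=n_S-2$, $c_0\bPi\preceq\bA_S^T\bA_S$ and $\|(\bI-\bPi)(\ba-\ba')\|^2\ge2c_0$. Taking expectations,
\begin{gather*}
\E\tr((\bI-\bP)\bPi)\le\delta n/c_0+o(n),\\
c_0-o(1)\le\E\tr(\bSigma_S(\bI-\bPi))\le\tfrac Cd\,\E\tr(\bP(\bI-\bPi))+\delta .
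\end{gather*}
Since $\tr\bP=\tr\bPi-\tr((\bI-\bP)\bPi)+\tr(\bP(\bI-\bPi))$, we get $\tr\bP\ge n_S-\delta n/c_0+(c_0-\delta)d/C-o(n)$. So for a small fixed $\delta$ and large $n$, $\bSigma_S$ has at least $n_S+2\delta n$ eigenvalues that are at least $\delta/d$.

Projecting the means out of the rows of $\bG$ does not increase $s_{\min}$ and, by interlacing, loses at most $k$ of these eigenvalues. We may thus assume that $\bG$ is centered, so that $\|\bG\|_{op}\le C$ w.h.p. We show by induction on $|S|$ that w.h.p.\ $\|\bG^T\bv\|$ is bounded below over unit vectors $\bv=(\bv_i)_{i\in S}$ supported on $S$. If some $\|\bv_i\|\le\theta$, for a small fixed $\theta$, this follows from the induction hypothesis and the bound on $\|\bG\|_{op}$; this case is empty when $|S|=1$. For each remaining $\bv$, the vector $\bG^T\bv$ is Gaussian with covariance $\sum_i\|\bv_i\|^2\bSigma_i\succeq\theta^2\bSigma_S$. The bound $\Prob(\chi_m^2\le\tau m)\le(e\tau)^{m/2}$ gives
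\[
\Prob(\|\bG^T\bv\|\le2C\eta)\le(C'\eta)^{n_S+\delta n},
\]
with $C'$ independent of $\eta$. These $\bv$ have an $\eta$-net of at most $(3/\eta)^{n_S}$ points. For a small fixed $\eta$, a union bound shows that w.h.p.\ $\|\bG^T\bv\|>2C\eta$ on the net, and hence $\|\bG^T\bv\|\ge C\eta$ for all of them.
\end{proof}

\end{document}
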